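# Optimal one-row cut-generating functions for step weights can be chosen piecewise linear

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gomory and Johnson conjectured that the continuous facets of their one-row infinite group relaxation are piecewise linear. This is false in general, but Di Summa proved it for functions that are assumed to be piecewise $\mathcal C^2$. We prove a version of the conjecture in which the regularity assumption concerns only the data. Given a nonnegative step function $w$, consider minimizing the average cut coefficient $\int w\pi$ over all measurable valid functions $\pi$. We show that the minimum is always attained by a minimal valid function with finitely many linear pieces, possibly with jumps. The same holds when finite coefficients are prescribed for the continuous variables, and the function is then continuous. It follows that continuous extreme functions exposed by step functions are piecewise linear, that algebraic data give an algebraic optimum, and that bin packing with a step density of item sizes has an optimal piecewise linear dual feasible function. The main theorem fails for some $\mathcal C^\infty$ weights.

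## 1 Introduction

The infinite group relaxation of Gomory and Johnson [8] turns the search for cutting planes into a question about functions on the circle $\mathbb T=\mathbb R/\mathbb Z$; see [3] for a survey. Gomory and Johnson [9] expected the strongest of these functions to be piecewise linear. Basu, Conforti, Cornuéjols and Zambelli [1] found a counterexample. Di Summa [7] then showed that an extreme function is piecewise linear if it is piecewise $\mathcal C^2$.

His theorem applies to a function already known to be regular. When a function is selected by optimization, no regularity is known in advance. We ask whether piecewise linear functions nevertheless reach the exact optimum, and we prove that they do for every linear objective given by a histogram.

We identify functions on $\mathbb T$ with periodic functions on $\mathbb R$, and write $\equiv$ for congruence modulo 1. Fix $b\in(0,1)$. A function $\pi:\mathbb T\to\mathbb R_+$ is *valid* if $\sum_i\pi(x_i)\ge1$ whenever $x_1+\dots+x_n\equiv b$. It is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two different valid functions.

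**Theorem 1** (Gomory and Johnson [8]). *A function $\pi:\mathbb T\to\mathbb R_+$ is minimal valid if and only if $\pi(0)=0$, $\pi$ is subadditive, and $\pi(x)+\pi(b-x)=1$ for all $x$.*

To include continuous variables, fix $L_+\in[1/b,\infty]$ and $L_-\in[1/(1-b),\infty]$. Put $\psi(r)=L_+r$ for $r>0$, $\psi(r)=L_-|r|$ for $r<0$, and $\psi(0)=0$. We call $\pi:\mathbb T\to\mathbb R_+$ *$\psi$-valid* if
$$\sum_{i=1}^n\pi(x_i)+\psi(r)\ge1\qquad\text{whenever } x_1+\dots+x_n+r\equiv b. \tag{1}$$
The pure integer model is the case $L_+=L_-=\infty$.

For a weight $w\ge0$ we study the problem
$$\min\Big\{\int_{\mathbb T}w\pi:\ \pi\text{ is measurable and $\psi$-valid}\Big\}. \tag{2}$$
If $w$ is the density of the fractional parts of the entries of a tableau row, (2) asks for the cut with the smallest expected coefficient. It is also the infinite counterpart of the shooting problem of Gomory, Johnson and Evans [10], which finds the facet of a corner polyhedron hit by a given ray.

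A function is *piecewise linear* (respectively, a *step function*) if finitely many points divide its domain into open intervals on which it is affine (respectively, constant). Jumps at these points are allowed. Our main result is the following.

**Theorem 2.** *For every step function $w\ge0$, the minimum in (2) is attained by a piecewise linear minimal valid function $\pi$ with $\pi\le\psi$. If $L_+$ and $L_-$ are finite, this function is continuous.*

In the pure integer model, we say that $w$ *exposes* $\pi$ if, up to null sets, $\pi$ is the only minimizer of $\int w\pi$ among measurable minimal valid functions. Part (i) below is the Gomory–Johnson conjecture for functions exposed by step weights.

**Corollary 3.** *Let $w\ge0$ be a step function.*

(i) *A continuous function exposed by $w$ is piecewise linear.*

(ii) *Suppose that $b$, the breakpoints and values of $w$, and those of $L_\pm$ that are finite are algebraic. Then the minimum in (2) is algebraic, and it is attained by a piecewise linear function with algebraic breakpoints, slopes and values.*

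A function $\Phi:[0,1]\to\mathbb R_+$ is *dual feasible* if $\sum_i x_i\le1$ implies $\sum_i\Phi(x_i)\le1$. For independent item sizes with density $w$, the asymptotic number of unit bins per item in an optimal packing is the supremum of $\int w\Phi$ over measurable dual feasible functions (see [6, 13]).

**Corollary 4.** *If $w$ is a step density on $[0,1]$, this supremum is attained by a piecewise linear dual feasible function. It is algebraic if the breakpoints and values of $w$ are.*

The next result shows that step weights expose many functions, and that Theorem 2 does not extend to smooth weights.

**Theorem 5.** *In the pure integer model:*

(i) *every continuous piecewise linear minimal valid function with two slopes is exposed by a nonnegative step function;*

(ii) *for $b=1/2$, some positive $\mathcal C^\infty$ weight exposes a continuous function that is not piecewise linear.*

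For rational $b$, the functions in (i) are uniformly dense among continuous minimal valid functions [4]. Part (ii) shows that such approximation results cannot by themselves give Theorem 2.

The closest earlier results that we know solve particular optimization problems explicitly. Basu, Conforti, Di Summa and Zambelli [2] treat unweighted $L^p$ norms and a volume criterion. Lueker [12] uses piecewise linear dual feasible functions for sizes uniformly distributed on an interval. In the related problem of bounding quantiles of a sum with given marginals, explicit dual bounds are known to be sharp for monotone densities [5, 14]. Theorem 2 places no restriction on the number or the heights of the steps.

We use two observations from [7]: the points of a tight inequality have equal derivatives, and strict concavity cannot occur at two of them. We integrate a finite-difference form of these facts against an optimal dual measure, which gives a regularity estimate for every optimal function. We then show that infinitely many slopes can accumulate only along similar convex and concave arcs, and that these arcs can be straightened at no cost.

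Theorem 2 is proved in Section 2 and the other results in Section 3. Section 4 discusses what remains open.

## 2 Proof of the main theorem

Put $u(x):=\max\{w(x)-w(b-x),0\}$. The function $w-u$ is nonnegative and invariant under $x\mapsto b-x$. Hence every measurable $\psi$-valid $f$ satisfies
$$\int wf\ge\int uf+\frac12\int(w-u),$$
with equality if $f$ is minimal valid. It therefore suffices to prove the theorem for the weight $u$.

If $u=0$ almost everywhere, take the function equal to $x/b$ on $[0,b]$ and to $(1-x)/(1-b)$ on $[b,1]$. Otherwise, up to a finite set, $\{u>0\}$ is a union $\Omega$ of finitely many disjoint open subintervals of $(0,1)$, called *cells*, on each of which $u$ is constant. We can choose them so that, modulo 1,
$$b\notin\Omega,\qquad \Omega\cap(b-\Omega)=\emptyset. \tag{3}$$

Let $V$ be the infimum of $\int uf$ over measurable $\psi$-valid $f$, and call $f$ *optimal* if it attains $V$. We may always replace $f$ by $\min\{f,1\}$. A function defined on part of $\mathbb T$ is extended by the value 1.

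### 2.1 A dual measure

A *solution* is a tuple $(x_1,\dots,x_n,r)\in\mathbb T^n\times\mathbb R$ with $n\ge1$, $\psi(r)\le1$ and $\sum x_i+r\equiv b$. It is *tight* for $f$ if $\sum f(x_i)+\psi(r)=1$. For each $n$ the solutions form a compact set. Given a finite Borel measure $\nu$ on the disjoint union of these sets, define its *load* and *value* by
$$m_\nu(A):=\int\#\{i:x_i\in A\}\,d\nu,\qquad \operatorname{val}(\nu):=\int(1-\psi(r))\,d\nu .$$
We identify an absolutely continuous load with its density. The next lemma is a duality statement of Kantorovich type.

**Lemma 6.** *An optimal function exists. Moreover, there is a measure $\nu$ with load $u$ such that, for every optimal $f$, $\nu$-almost every solution is tight for $f$.*

*Proof.* For $g\in L^1(\mathbb T)$ let
$$\Lambda(g):=\sup\{\operatorname{val}(\nu)-\|(m_\nu-g)_+\|_1:\ m_\nu\in L^1\}.$$
This functional is superadditive and positively homogeneous, and $-\|g_-\|_1\le\Lambda(g)\le\|g_+\|_1$. By the Hahn–Banach theorem, some linear functional dominates $\Lambda$ and agrees with it at $u$. The lower bound on $\Lambda$ shows that it is integration against a function $f$ with $0\le f\le1$. In particular,
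$$\int fm_\nu\ge\operatorname{val}(\nu)\qquad\text{whenever } m_\nu\in L^1. \tag{4}$$

Redefine $f$ to be 1 at $b$ and outside its Lebesgue points. Consider a solution whose coordinates $x_i$ are Lebesgue points different from $b$. It is an endpoint of a segment of solutions along which every $x_i$ varies: keep $r$ fixed if $n\ge2$, and move $r$ towards 0 if $n=1$. Apply (4) to the uniform probability measure on this segment and shrink the segment. This gives (1). Hence $f$ is $\psi$-valid, and $V\le\int uf=\Lambda(u)$.

Given $\nu$, put $\theta:=\min\{1,u/m_\nu\}$, with $\theta=1$ where $m_\nu=0$. The measure $\prod_i\theta(x_i)\,d\nu$ has load at most $u$, and the loss in value is at most
$$\int\sum_i(1-\theta(x_i))\,d\nu=\|(m_\nu-u)_+\|_1.$$
Thus $\Lambda(u)=\sup\{\operatorname{val}(\nu):m_\nu\le u\}$. These measures give mass at most $\|u\|_1/k$ to the solutions with $n\ge k$. They therefore form a weakly compact set, and some $\nu$ attains the supremum.

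For every measurable $\psi$-valid $g$,
$$\int ug\ge\int m_\nu g\ge\operatorname{val}(\nu)=\Lambda(u).$$
So $V=\Lambda(u)$ and $f$ is optimal. For optimal $g$ both inequalities are equalities. The second gives tightness, and the first gives $m_\nu=u$ almost everywhere on $\{g>0\}$. Finally, $\{g=0\}$ is null: otherwise, by Steinhaus' theorem, $b$ would be a finite sum of zeros of $g$. □

We fix this measure $\nu$ from now on.

### 2.2 Bounding the oscillations

**Lemma 7.** *There is an integer $N$, depending only on $u$ and the cells, such that every optimal function agrees almost everywhere on $\Omega$ with a function $f$ having the following property. For every $s\in\mathbb R$, each cell splits into at most $N$ open intervals on which $f(x)-sx$ is monotone.*

*Proof.* Let $f\le1$ be optimal. Fix $s$ and $t>0$. Let $\sigma(x):=1$ if $f(x+t)-f(x)>st$, and $\sigma(x):=0$ otherwise. Put $\kappa(x):=\sigma(x)-\sigma(x-t)$.

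Take a tight solution with all $x_i\in\Omega$. Replacing $x_i,x_j$ by $x_i+t,x_j-t$ shows that $\sigma(x_i)\ge\sigma(x_j-t)$ for $i\ne j$. Consequently, if $\kappa=-1$ at one coordinate, then $\kappa=1$ at all the others. For $n\ge3$ this implies
$$\sum_i|\kappa(x_i)|\le3\sum_i\kappa(x_i). \tag{5}$$
If $r\ge t$, replacing $(x_i,r)$ by $(x_i\pm t,r\mp t)$ gives
$$f(x_i+t)-f(x_i)\ge L_+t\ge f(x_i)-f(x_i-t).$$
Then every $\kappa(x_i)\ge0$, and (5) holds again. The case $r\le-t$ is similar.

In the remaining case $n\le2$ and $|r|<t$. By (3), $x_1+r\notin\Omega$, so $x_1$ is within $t$ of an endpoint of its cell. Let $U$ be the sum of the values of $u$ over the cells. These solutions have $\nu$-measure at most $2tU$, and they violate (5) by at most 8. Also $\int_J\kappa\le t$ for every cell $J$. Integrating against $\nu$ yields
$$\int u|\kappa|\le3\int u\kappa+16tU\le19tU. \tag{6}$$
Thus $\int_J|\kappa|\le Kt$, where $K:=19U/\min_\Omega u$.

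Sample $f(x)-sx$ on the grid $\tau+t\mathbb Z$ to obtain a step function. For $\tau$ uniform in $[0,t)$, the expected number of grid points of $J$ with $\kappa\ne0$ is at most $K$. The step function is monotone between such points. Its expected $L^1(J)$ distance from $f(x)-sx$ tends to 0 with $t$.

So $f(x)-sx$ is an $L^1(J)$ limit of uniformly bounded functions with at most $N:=\lfloor2K\rfloor+1$ monotone pieces. By Helly's selection theorem, it agrees almost everywhere with such a function. Taking $s=0$ gives a right-continuous representative of $f$, and this representative works for every $s$. □

We always use this representative. Limits of $f'$ are understood outside a null set.

**Lemma 8.** *Let $f$ be optimal. Then $f'$ has one-sided limits in $[-\infty,\infty]$ everywhere on each closed cell, and $f$ is locally Lipschitz outside a finite subset of $\Omega$. Moreover, $-L_-\le f'\le L_+$ almost everywhere on $\Omega$.*

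*Proof.* For each point and each $s$, the function $f(x)-sx$ is monotone on a one-sided neighborhood of the point. This gives the limits. It also shows that $f$ is Lipschitz near any continuity point at which both limits are finite.

Suppose that a cell contains $2N$ points at which $f$ jumps upwards or a limit of $f'$ is $+\infty$. Choose $s$ larger than some difference quotient of $f$ in each gap between consecutive points. Two consecutive points lie in one open interval of monotonicity of $f(x)-sx$. On that interval the function can be neither nonincreasing nor nondecreasing, a contradiction. Downward jumps and limits equal to $-\infty$ are handled in the same way.

Finally, a coordinate $x$ of a tight solution satisfies $f(x)\le f(x-t)+\psi(t)$ for all real $t$. Since $\nu$ has load $u$, the bounds on $f'$ follow. □

Let $S(f)\subseteq[-\infty,\infty]$ be the essential range of $f'$ on $\Omega$. This is a closed set.

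**Lemma 9.** *There is an optimal $f$ for which $S(f)$ is inclusionwise minimal among optimal functions. If $S(f)$ is finite, then $f$ is piecewise linear on $\Omega$.*

*Proof.* By Lemma 7, the optimal functions have uniformly bounded variation on $\Omega$. A pointwise limit of $\psi$-valid functions is $\psi$-valid on the set of convergence. So the optimal functions form a compact subset of $L^1(\Omega)$.

The condition $S(f)\cap(\alpha,\beta)=\emptyset$ is closed in this set. Indeed, by Lemma 7 with $s\in(\alpha,\beta)$, it says that each cell splits into at most $N$ intervals, on each of which $f(x)-\beta x$ is nondecreasing or $f(x)-\alpha x$ is nonincreasing. This property passes to limits. Compactness and Zorn's lemma give the first assertion.

If $S(f)$ is finite, apply Lemma 7 to one value of $s$ in each gap of $S(f)$. On each interval of the common refinement, $f'$ is almost everywhere constant. Lemma 8 completes the proof. □

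Fix $f$ as in Lemma 9. We will show that $S(f)$ is finite.

### 2.3 Localizing at an accumulating slope

Subdivide the cells at the exceptional points of Lemma 8. Then $f$ is locally Lipschitz on each cell and extends to an absolutely continuous function on its closure. This representative is $\psi$-valid on the open cells, by continuity along the segments used in Lemma 6.

It is convenient to treat $r$ as one more coordinate. If $L_+<\infty$, add an *auxiliary cell* $(0,2)$. If $L_-<\infty$, add an auxiliary cell $(-2,0)$. On these cells put $f:=\psi$ and $u:=0$. Let $X$ be the *disjoint* union of the closures of all cells, so that $f$ is continuous on $X$.

A *configuration* is a finite tuple of points of $X$ with sum congruent to $b$, at least one of which is interior to its cell. Its *cost* is $\sum f(x_i)$. Every configuration is a limit of configurations with all coordinates interior. As $\psi$ is subadditive, every configuration therefore has cost at least 1. We call it *tight* if its cost is 1.

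We regard $\nu$ as a measure on tight configurations, omitting $r$ when $r=0$. For $\nu$-almost every configuration, all coordinates are interior points at which $f$ is differentiable. Moving two coordinates in opposite directions shows that these derivatives are equal.

**Lemma 10.** (i) *Every zero of $f$ in $X$ is rational.*

(ii) *Let $Q\subseteq X$ be finite. As $(y_i)$ ranges over finite lists in $Q$ with $\sum f(y_i)\le2$, the pair $\big(\sum f(y_i),\ \sum y_i \bmod 1\big)$ takes finitely many values.*

*Proof.* Let $f(\xi)=0$, and take an open interval near $\xi$ on which $f<1/2$. If $\xi$ were irrational, this interval would contain a point congruent to $b-n\xi$ for some $n\ge1$. Together with $n$ copies of $\xi$, that point would form a configuration of cost less than $1/2$. This proves (i).

In (ii), boundedly many entries have positive cost, and the other entries generate a finite subgroup of $\mathbb T$. □

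Suppose from now on that $S(f)$ is infinite. After the reflection $x\mapsto-x$ if necessary, some $p\in(-\infty,\infty]$ is the limit of a strictly increasing sequence in $S(f)$. By Lemma 8, $-L_-<p\le L_+$.

Call $s\in(-L_-,p)$ *regular* if $\{f'=s\}$ is null. This excludes only countably many values. For regular $s$, the function $\varphi_s(x):=f(x)-sx$ is piecewise strictly monotone. Its local maxima and minima in the open cells are the *peaks* and *valleys* of level $s$. Both are called *turning points*.

Let $D_s$ be the union of the open intervals on which $\varphi_s$ decreases. These sets grow with $s$ and have boundedly many components. Their union $D$ thus has finitely many components. Almost everywhere, $f'<p$ on $D$ and $f'\ge p$ outside $D$. Let $P$ be the finite set of endpoints of cells and of components of $D$.

Index by $j$ those ends $\xi_j$ of components of $D$ at which $f'$ tends to $p$ from within the component. Put $\varepsilon_j:=1$ for a right end and $\varepsilon_j:=-1$ for a left end. For small $\delta>0$, the intervals
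$$\{\xi_j-\varepsilon_ja:\ 0<a<\delta\}$$
are disjoint subsets of $D\cap\Omega$. We call them *flanks* and call $\xi_j$ the *tip* of flank $j$. A flank is a *left flank* if $\varepsilon_j=1$, and a *right flank* otherwise. Define
$$h_j(a):=\varepsilon_j\big(f(\xi_j-\varepsilon_ja)-f(\xi_j)\big).$$
Since $h_j'(a)=-f'(\xi_j-\varepsilon_ja)$, we have
$$h_j(0)=0,\qquad h_j'>-p\ \text{ almost everywhere},\qquad h_j'(a)\to-p\ \text{ as } a\to0. \tag{7}$$

For $x=\xi_j-\varepsilon_ja$ in flank $j$, write $\xi(x)=\xi_j$, $\varepsilon(x)=\varepsilon_j$, $a(x)=a$ and $h(x)=h_j(a)$. For $x\in P$, put $\xi(x)=x$ and $\varepsilon(x)=a(x)=h(x)=0$.

**Lemma 11.** *The tip $\xi$ of a left flank satisfies $f(\xi)>0$.*

*Proof.* Otherwise $\xi$ is rational, say with denominator $q$, and $h_j(a)=f(\xi-a)\ge0$. By (7), $p$ is finite. Since $\nu$ has load $u$, some tight configuration has a coordinate $\xi-a$ in this flank. Replace it by $n$ copies of $\xi-a/n$, where $q$ divides $n-1$. Their total cost $nh_j(a/n)$ tends to $-pa<h_j(a)$ as $n\to\infty$. This contradicts validity. □

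**Lemma 12.** *For sufficiently small $\delta$, every tight configuration $(x_i)$ with all coordinates in flanks or in $P$ has the following properties.*

(i) $\sum\varepsilon(x_i)a(x_i)=0$ *and* $\sum\varepsilon(x_i)h(x_i)=0$.

(ii) *List the flanks $j_1,\dots,j_k$ containing its coordinates, with repetition. If $c_1,\dots,c_k\in[0,\delta)$ and $\sum_l\varepsilon_{j_l}c_l=0$, then $\sum_l\varepsilon_{j_l}h_{j_l}(c_l)\ge0$.*

*Proof.* We first show that $\sum a(x_i)$ and $\sum|h(x_i)|$ tend to 0 with $\delta$, uniformly over these configurations. A flank whose tip has positive cost contains boundedly many coordinates, so its contribution tends to 0. By Lemma 11, it remains to consider a right flank with $f(\xi)=0$.

Let $q$ be the denominator of $\xi$, and put $g(a):=f(\xi+a)$. By (7), $g(a)/a<p$ for small $a>0$, and $g(a)/a\to p$ as $a\to0$. Fix a small $\eta>0$, and let $p_1<p$ be the maximum of $g(a)/a$ on $[\eta/2,\eta]$. Take $\delta<\eta/(2q)$ so small that $g(a)>p_1a$ on $(0,\delta)$.

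Suppose that the values $a(x_i)$ in this flank sum to more than $\eta$. Then some subcollection, of cardinality congruent to 1 modulo $q$, has sum $A\in[\eta/2,\eta]$. Replacing it by the single point $\xi+A$ lowers the cost, which is impossible. Hence the sum is at most $\eta$. Merging all but fewer than $q$ of these coordinates in the same way shows that their total cost is at most $q\max_{[0,\eta]}g$. As $\eta$ is arbitrary, the uniform convergence follows.

For small $\delta$, Lemma 10 (ii) with $Q=P$ now gives $\sum\xi(x_i)\equiv b$ and $\sum f(\xi(x_i))=1$. This proves (i).

For (ii), move the flank coordinates to $\xi_{j_l}-\varepsilon_{j_l}c_l$. Unless all $c_l$ vanish, the result is a configuration of cost $1+\sum_l\varepsilon_{j_l}h_{j_l}(c_l)$. □

Fix such a $\delta$. Every compact subset of $D$ lies in $D_s$ for $s$ close to $p$. So does a one-sided neighborhood of each end of a component of $D$ that does not define a flank. Therefore
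$$D\setminus D_s\ \text{ lies in the flanks, arbitrarily close to their tips, as } s\uparrow p. \tag{8}$$
Choose a regular $s_1$ such that $D\setminus D_{s_1}$ lies in the flanks within distance $\delta/2$ of their tips. For regular $s\ge s_1$, every turning point lies in a flank or in $P$.

### 2.4 Matching peaks with valleys

In this subsection we fix a regular $s\in[s_1,p)$. The set $B_s:=\{s<f'<p\}$ agrees with $D\setminus D_s$ up to a null set. For $\nu$-almost every configuration, either all coordinates lie in $B_s$ or none does. Integrating Lemma 12 (i) gives
$$\int_{B_s}u\,\varepsilon a\,dx=0,\qquad\int_{B_s}u\,\varepsilon h\,dx=0. \tag{9}$$

In the coordinate $a$ of flank $j$, the set $B_s$ consists, up to a null set, of the intervals on which $h_j(a)+sa$ decreases. The first interval starts at 0, and none reaches $\delta$. Local minima of $h_j(a)+sa$ are valleys in a left flank and peaks in a right flank; for local maxima it is the other way around. Since $u$ is constant on each flank, the first identity in (9) becomes
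$$\sum_{y\text{ valley}}u(y)a(y)^2=\sum_{z\text{ peak}}u(z)a(z)^2. \tag{10}$$
We will see that (10) is the equality case of an inequality satisfied by $\nu$ near the peaks.

**Lemma 13.** *Let $z$ be a peak in a flank, and let $d>0$ be sufficiently small. Consider a tight configuration that has a coordinate at distance $d$ from $z$, and whose coordinates are interior points other than turning points. Up to order, it has the form*
$$(z\pm d,\ y_2\mp d_2,\dots,y_n\mp d_n),\qquad d_i>0,\quad \sum_i d_i=d,$$
*where each $y_i$ is a valley or an endpoint of a cell, and $(z,y_2,\dots,y_n)$ is tight.*

*Proof.* We treat the case $x_1=z+d$; the other is symmetric. Under moves that preserve the sum of the coordinates, $\sum f(x_i)$ and $\sum\varphi_s(x_i)$ change by the same amount.

The function $\varphi_s$ strictly decreases near $x_1$. Moving $x_1$ right and $x_i$ left therefore shows that $x_i$ lies inside a maximal interval of decrease of $\varphi_s$. Let $y_i=x_i+d_i$ be the right end of that interval.

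Fix a small $\eta>0$. For small $d$ we have $\varphi_s(z-\eta)<\varphi_s(z+d)$. If $\sum d_i\ge\eta+d$, we could move $x_1$ to $z-\eta$ and move the other coordinates towards the $y_i$. This would lower the cost. Hence $\sum d_i\to0$ uniformly as $d\to0$.

Since $\varphi_s(y_i)\le\varphi_s(x_i)$, we get
$$f(z)+\sum f(y_i)\le1+o(1),\qquad z+\sum y_i\equiv b+\sum d_i-d.$$
Apply Lemma 10 (ii) to the set of turning points and cell endpoints. For small $d$ it gives $\sum d_i=d$ and $f(z)+\sum f(y_i)\le1$. Validity gives equality. □

A *corner* of level $s$ is a tight configuration, taken up to order, consisting of one peak $z$ and valleys $y_2,\dots,y_n$, all in flanks, with $\varepsilon(y_i)=-\varepsilon(z)$ for all $i$. By Lemma 12 (i), $a(z)=\sum a(y_i)$, so there are finitely many corners. By (3), $n\ge3$. Let $n_e(y)$ be the multiplicity of $y$ in a corner $e$.

**Lemma 14.** *There are numbers $\mu_e\ge0$, indexed by the corners of level $s$, such that every turning point $y$ in a flank satisfies*
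$$u(y)a(y)=\sum_e\mu_en_e(y). \tag{11}$$
*In particular, every such point belongs to a corner.*

*Proof.* For small $t>0$ define
$$\chi_t(x):=\sum_{y\text{ valley}}\big(ta(y)-|x-y|\big)_+-\sum_{z\text{ peak}}\big(ta(z)-|x-z|\big)_+ ,$$
where the sums run over turning points in flanks, and each term is zero outside the cell of its turning point. Call the open interval on which a term is nonzero a *tent*. For small $t$ the tents are disjoint and contained in the flanks. By (10),
$$\int\sum_i\chi_t(x_i)\,d\nu=\int u\chi_t=0. \tag{12}$$

If a configuration meets no tent of a peak, then $\sum\chi_t(x_i)\ge0$, with strict inequality if it meets a tent of a valley.

Lemma 13 applies to $\nu$-almost every configuration that meets the tent of a peak $z$. By Lemma 12 (i), the resulting tight configuration satisfies $a(z)\le\sum a(y_i)$. Equality requires every $y_i$ with $a(y_i)>0$ to have sign $-\varepsilon(z)$. For small $t$,
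$$\sum_i\chi_t(x_i)=\sum_{i\ge2}\big(ta(y_i)-d_i\big)_+-\big(ta(z)-d\big)\ \ge\ t\Big(\sum_{i\ge2}a(y_i)-a(z)\Big)\ \ge\ 0. \tag{13}$$
Thus the integrand in (12) vanishes $\nu$-almost everywhere, simultaneously for all small rational $t$.

Fix a small rational $t_0$. Almost every configuration meeting a tent of $\chi_{t_0}$ must meet the tent of a peak $z$. Put $\lambda:=d/a(z)<t_0$. Equality in (13) for all rational $t\in(\lambda,t_0]$ gives $\sum a(y_i)=a(z)$ and $0<d_i\le\lambda a(y_i)$. So $e=(z,y_2,\dots,y_n)$ is a corner, and each coordinate of the configuration lies in the tent of the corresponding point of $e$.

Let $2t_0\mu_e$ be the measure of the configurations associated with $e$ in this way. The load of the tent of $y$ is $2t_0u(y)a(y)$, and (11) follows. □

### 2.5 The shape of the flanks

**Lemma 15.** *There is $\delta'\in(0,\delta)$ such that every $h_j$ is convex on $[0,\delta']$.*

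*Proof.* Choose $\delta_1<\delta$ such that $h_j'<-s_1$ almost everywhere on $(0,\delta_1)$ for all $j$. First let $j$ be a left flank, and put $\rho(a):=h_j(a)/a$. Call $a\in(0,\delta_1)$ a *record* if $\rho(a')<\rho(a)$ for all $a'\in(0,a)$.

*Claim.* A record is not a peak at any regular level $s\in[s_1,p)$. Moreover, $h_j$ is convex on every interval consisting of records.

*Proof of claim.* Suppose that a record $a$ is a peak. By Lemma 14 it belongs to a corner. The other coordinates lie in right flanks $j_2,\dots,j_n$, at positions $a_2,\dots,a_n$. By Lemma 12 (i),
$$a=\sum a_i,\qquad h_j(a)=\sum h_{j_i}(a_i).$$
As $n\ge3$, each $a_i$ is smaller than $a$. Apply Lemma 12 (ii) with the first and the $i$th coordinate at position $a_i$ and all others at their tips. This gives $h_{j_i}(a_i)\le h_j(a_i)$. Hence
$$h_j(a)\le\sum\rho(a_i)a_i<\rho(a)a,$$
a contradiction.

Now suppose that $h_j$ rises above one of its chords on an interval of records. The slope of the chord lies in $(-p,-s_1)$. For a regular $s$ close to the negative of that slope, $h_j(a)+sa$ has a local maximum inside the interval. This is a record and a peak, which we have just excluded. ◇

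The function $\rho$ is locally Lipschitz, exceeds $-p$, and tends to $-p$ at 0. The first point at which it reaches a given value is a record. So $\rho$ maps the records in any interval $(0,\eta)$ onto a set of positive measure. A locally Lipschitz function maps the set where its derivative is zero or undefined to a null set. Hence there are arbitrarily small records $\alpha$ with $\rho'(\alpha)>0$, that is, with $h_j'(\alpha)>\rho(\alpha)$.

Since $h_j'$ has one-sided limits, $\rho$ increases strictly on a right neighborhood of such an $\alpha$. Let $\beta\le\delta_1$ be maximal such that $\rho$ increases strictly on $[\alpha,\beta]$. By the Claim, $h_j$ is convex on this interval.

Suppose that $\beta<\delta_1$. By convexity, $ah_j'(a)-h_j(a)$ is nondecreasing on the interval, so $h_j'(\beta-)>\rho(\beta)$. The record $\beta$ is not a peak at any regular level in $[s_1,p)$, so $h_j'(\beta+)\ge h_j'(\beta-)$. Then $\rho$ continues to increase beyond $\beta$, a contradiction. Thus $\beta=\delta_1$. Letting $\alpha\to0$ shows that $h_j$ is convex on $[0,\delta_1]$.

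By (8), there is now $s_2\in[s_1,p)$ such that left flanks contain no peak at any regular level $s\ge s_2$. By Lemma 14, right flanks contain no valley at these levels. In other words, for a right flank $j$, the function $h_j(a)+sa$ has no local maximum in $(0,\delta)$. The chord argument of the Claim shows that $h_j$ is convex on any interval $[0,\delta']$ on which $h_j'<-s_2$ almost everywhere. □

Fix a regular $s_3\ge s_1$ such that $D\setminus D_{s_3}$ lies within distance $\delta'/2$ of the tips. Each flank $j$ then has exactly one turning point of level $s_3$, at some position $a_j$, and $B_{s_3}$ corresponds to $(0,a_j)$. Let $u_j$ be the value of $u$ on the flank, and take the numbers $\mu_e$ of Lemma 14 at level $s_3$. We write $j\in e$ for the flanks occurring in $e$, counted with multiplicity.

**Lemma 16.** *For each corner $e$ with $\mu_e>0$ there is a convex function $k_e$ such that*
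$$h_j(\lambda a_j)=a_jk_e(\lambda)\qquad\text{for all } j\in e \text{ and } \lambda\in[0,1].$$

*Proof.* The second identity in (9), together with (11), gives
$$0=\sum_ju_ja_j\varepsilon_j\int_0^1h_j(\lambda a_j)\,d\lambda=\sum_e\mu_e\int_0^1\sum_{j\in e}\varepsilon_jh_j(\lambda a_j)\,d\lambda .$$
Each integrand on the right is continuous, and it is nonnegative by Lemma 12. So it vanishes identically when $\mu_e>0$. This means that the configuration $(\xi_j-\varepsilon_j\lambda a_j)_{j\in e}$ is tight for every $\lambda\in(0,1]$. For almost every $\lambda$, the derivatives $h_j'(\lambda a_j)$ with $j\in e$ therefore coincide. Integrating from 0 proves the lemma. □

### 2.6 Removing an interval of slopes

Let $s\in(s_3,p)$, not necessarily regular. Let $a_j^*$ be the smallest minimizer of $h_j(a)+sa$ on $[0,a_j]$. By (7) and convexity, $a_j^*>0$, and $a_j^*\to0$ as $s\uparrow p$.

Call the closed interval $0\le a\le a_j^*$ the *zone* of flank $j$. On the zone, replace $h_j$ by the maximum of two supporting lines:
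$$\tilde h_j(a):=\max\{-pa,\ h_j(a_j^*)-s(a-a_j^*)\}.$$
If $p=\infty$, omit the first line. For finite $p$, the lines meet at a position $c_j\in(0,a_j^*)$, which we call the *kink*. For $p=\infty$, put $c_j:=0$.

Define $\tilde f(\xi_j-\varepsilon_ja):=f(\xi_j)+\varepsilon_j\tilde h_j(a)$ on the zones, and $\tilde f:=f$ elsewhere. The function $\tilde f$ is continuous on $X$. (If $p=\infty$, then $D$ is the union of all open cells, so the tips are cell endpoints.) Since $\tilde h_j\le h_j$, we have $\tilde f\ge f$ outside the left zones. By construction,
$$S(\tilde f)\subseteq\big(S(f)\cup\{s\}\big)\setminus(s,p). \tag{14}$$

**Lemma 17.** $\int u\tilde f=\int uf$.

*Proof.* Put $\tilde h_j:=h_j$ outside the zone. The replacement commutes with scaling both axes by the same factor. So for $\mu_e>0$ and $j\in e$, Lemma 16 gives $\tilde h_j(\lambda a_j)=a_j\tilde k_e(\lambda)$, with $\tilde k_e$ independent of $j$. Using (11),
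$$\int u(\tilde f-f)=\sum_ju_ja_j\varepsilon_j\int_0^1(\tilde h_j-h_j)(\lambda a_j)\,d\lambda=\sum_{e:\,\mu_e>0}\mu_e\Big(\sum_{j\in e}\varepsilon_ja_j\Big)\int_0^1(\tilde k_e-k_e)\,d\lambda .$$
Every sum in parentheses is zero by Lemma 12 (i). □

**Lemma 18.** *If $s$ is sufficiently close to $p$, then $\tilde f$ is $\psi$-valid.*

*Proof.* By Lemma 11, for $s$ close to $p$ we have
$$\tilde f\ge f(\xi_j)/2>0\qquad\text{on the zone of every left flank } j. \tag{15}$$
In particular, $\tilde f\ge0$.

Suppose that some configuration satisfies $\sum\tilde f(x_i)<1$. Let $\Pi$ be the polytope of all tuples with the same real sum and with each coordinate in the same closed cell as before. Tuples having an interior coordinate are dense in $\Pi$, so $\sum f(x_i)\ge1$ throughout $\Pi$.

Define a continuous function $\theta\ge0$ on $X$ that vanishes outside the left zones. On each left zone, let it increase linearly from 0 at the left end to 1 at the kink. If $p$ is finite, let it then decrease linearly to 0 at the tip. Among the minimizers of $\sum\tilde f(x_i)$ on $\Pi$, choose one that minimizes $\sum\theta(x_i)$. Since $\tilde f\ge f$ wherever $\theta=0$, some coordinate, say $x_1$, has $\theta(x_1)>0$.

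Let $y$ be another coordinate, lying outside the left zones. We claim that both of the following are impossible:

(a) $\tilde f'\le s$ almost everywhere on a right neighborhood of $y$ in its cell;

(b) $p$ is finite and $\tilde f'\ge p$ almost everywhere on a left neighborhood of $y$ in its cell.

In case (a), move $y$ slightly right and $x_1$ equally far left. The slope of $\tilde f$ to the left of $x_1$ is $s$ or $p$. If it is $p$, then $\sum\tilde f(x_i)$ decreases. If it is $s$, then $\sum\tilde f(x_i)$ does not increase and $\sum\theta(x_i)$ decreases. Either outcome contradicts our choice. Case (b) is excluded in the same way by the opposite move.

Every point outside $P$ and the left zones satisfies (a) or (b). Indeed, (b) holds outside the closure of $D$ and between the tip and the kink of a right flank, and (a) holds at the remaining points. So all coordinates lie in $P$ or in left zones.

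By (15), the number of coordinates in left zones is bounded independently of $s$, and $\sum f(\xi(x_i))\le2$. Moreover,
$$\sum\xi(x_i)\equiv b+\sum a(x_i),$$
and the last sum tends to 0 uniformly as $s\uparrow p$. For $s$ close to $p$, Lemma 10 (ii) forces $a(x_i)=0$ for all $i$.

Thus $x_1$ is a tip with $\theta(x_1)>0$. This requires $p=\infty$. In that case $\tilde f'\le s$ almost everywhere, and the tips of left flanks are right endpoints of cells. Since (a) is impossible, every coordinate is the right endpoint of its cell. Then $\Pi$ is a single point with no interior coordinate, contrary to its definition. □

Choose $s\in S(f)$ below $p$ and sufficiently close to it. By Lemmas 17 and 18, $\tilde f$ is optimal. By (14), $S(\tilde f)$ is a proper subset of $S(f)$. This contradicts the choice of $f$. Hence $S(f)$ is finite, and $f$ is piecewise linear on $\Omega$ by Lemma 9.

### 2.7 Extending to a minimal function

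The symmetrization in the next proof is similar to one used in [4].

**Lemma 19.** *There is a piecewise linear minimal valid function $\pi\le\psi$ such that $\pi\le f$ almost everywhere on $\Omega$.*

*Proof.* Subdivide the cells of $\Omega$ so that $f$ is affine on each, and keep the auxiliary cells. Define
$$g(x):=\min\Big\{1,\ \inf\Big\{\sum f(x_i):\ \sum x_i\equiv x\Big\}\Big\},$$
where the infimum is over finite, possibly empty, lists of interior points of cells. Then $g$ is subadditive, $g(0)=0$, $g(b)=1$, $g\le\psi$, and $g\le f$ on the open cells.

Lists of bounded length suffice in this definition. A cell on which $f$ is bounded away from 0 contributes boundedly many entries to a list of cost less than 1. Any other cell has a rational endpoint $\xi$, say with denominator $q$, such that $f(x)=\gamma|x-\xi|$ on the cell, with $\gamma>0$ (Lemma 10 (i)). Let $\ell$ be its length. If it contains $k>q+1/(\gamma\ell)$ entries, replace them by $k-q$ equal entries with the same total distance from $\xi$. That distance is less than $1/\gamma$, so the new entries lie in the cell. The cost and the sum modulo 1 are unchanged.

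For a fixed list of cells, the infimum is the value of a parametric linear program, so it is piecewise linear in the sum. Hence $g$ is piecewise linear. Put
$$\pi(x):=\begin{cases}g(x)&\text{if } g(x)<1/2,\\ 1-g(b-x)&\text{if } g(b-x)<1/2,\\ 1/2&\text{otherwise.}\end{cases}$$
This is well defined because $g(x)+g(b-x)\ge1$. The function $\pi$ is piecewise linear and satisfies
$$\pi(0)=0,\qquad \pi(x)+\pi(b-x)=1,\qquad 1-g(b-x)\le\pi(x)\le g(x).$$

Subadditivity is equivalent to $\pi(x)+\pi(y)+\pi(z)\ge1$ whenever $x+y+z\equiv b$. This is clear if two terms are at least $1/2$. Otherwise we may assume that $\pi(x)=g(x)$ and $\pi(y)=g(y)$. Then $\pi(z)\ge1-g(x+y)\ge1-\pi(x)-\pi(y)$. By Theorem 1, $\pi$ is minimal valid. □

Since $\pi$ is valid and $\pi\le\psi$, it is $\psi$-valid. It is optimal because $\int u\pi\le\int uf$. If $L_\pm$ are finite, the inequality $\pi(x+r)-\pi(x)\le\psi(r)$ shows that $\pi$ is continuous. This proves Theorem 2.

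## 3 Consequences and sharpness

*Proof of Corollary 3.* For (i), Theorem 2 shows that the exposed function agrees almost everywhere with a piecewise linear function. Being continuous, it is piecewise linear.

For (ii), let $m$ be the number of pieces of a function given by Theorem 2. Describe functions with $m$ pieces by their breakpoints, affine pieces and values at breakpoints. By Theorem 1, the minimal valid ones with $\pi\le\psi$ form a semialgebraic set defined over the real algebraic numbers. The objective is a semialgebraic function defined over the same field. The set of minimizers is nonempty, so it contains an algebraic point by the Tarski–Seidenberg theorem. □

*Proof of Corollary 4.* We use an affine conversion of the kind studied in [11]. Take $b=1/2$, $L_+=3$ and $L_-=\infty$. Given a dual feasible $\Phi$, put
$$f(y):=3y-\tfrac12\Phi(2y)\qquad(0<y<1/2),$$
and $f:=1$ elsewhere. Since $\Phi(x)\le1/\lfloor1/x\rfloor\le2x$, we have $f(y)\ge y$ on $(0,1/2)$.

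Let $y_i\in(0,1/2)$ and $r\ge0$ satisfy $\sum y_i+r\equiv1/2$. If the real sum is at least $3/2$, then (1) follows. If it is $1/2$, the left side of (1) equals $\frac32-\frac12\sum\Phi(2y_i)\ge1$. So $f$ is $\psi$-valid.

Conversely, let $\pi\le\psi$ be $\psi$-valid. Then $\Phi(x):=3x-2\pi(x/2)$ is nonnegative, and (1) with $r=(1-\sum x_i)/2$ shows that it is dual feasible. Now apply Theorem 2 and Corollary 3 (ii) to the weight equal to $w(2y)$ on $(0,1/2)$ and to 0 elsewhere. □

*Proof of Theorem 5.* We follow the idea of the two-slope theorem [8]. Let $\pi$ be a Lipschitz minimal valid function with $\pi(x)=\alpha x$ and $\pi(-x)=\beta x$ for $0\le x\le3\eta_0$, where $\alpha,\beta,\eta_0>0$. Assume that almost every point has a neighborhood on which $\pi$ is affine with slope $\alpha$ or $-\beta$.

Cover almost all points of slope $\alpha$ by countably many intervals $(c,c+3\eta)$ on which $\pi$ has that slope, with $\eta\le\eta_0$. Include $(0,3\eta_0)$ among them. For $k\in\{1,2\}$, the triples
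$$\big(c+x,\ kx,\ b-c-(k+1)x\big),\qquad 0<x<\eta,$$
are tight for $\pi$. Construct the mirror-image families for slope $-\beta$. Put a measure with positive density in $x$ on each family, and let $w$ be the total load.

If $\pi$ is piecewise linear, finitely many families suffice, and constant densities make $w$ a step function. In general, use smooth densities that vanish to infinite order at the ends, scaled so that the loads are summable in every $\mathcal C^m$ norm. Then $w$ is $\mathcal C^\infty$.

For a measurable minimal valid $\hat\pi$, the integral $\int w\hat\pi$ is at least the total mass of the families, which equals $\int w\pi$. Equality forces
$$\hat\pi(c+x)+\hat\pi(kx)=\hat\pi(c+(k+1)x)\qquad\text{for almost every } x\in(0,\eta).$$

A measurable function $g$ with $g(x)=g(2x)=g(3x)$ almost everywhere on $(0,\eta)$ is almost everywhere constant on $(0,3\eta)$, because $\log2/\log3$ is irrational. Taking $c=0$ and $g(x)=\hat\pi(x)/x$ gives $\hat\pi(x)=\hat\alpha x$ almost everywhere on $(0,3\eta_0)$. Taking $g(x)=\hat\pi(c+x)-\hat\alpha x$ then shows that, on each interval, $\hat\pi$ agrees almost everywhere with an affine function of slope $\hat\alpha$. The mirror-image families give a second slope $-\hat\beta$.

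By subadditivity, $\hat\pi(x)\le\hat\alpha x$ and $\hat\pi(-x)\le\hat\beta x$ for all small $x>0$, so $\hat\pi$ is Lipschitz. Periodicity makes $(\hat\alpha,\hat\beta)$ proportional to $(\alpha,\beta)$. Then $\hat\pi(b)=1$ gives $\hat\pi=\pi$. Thus $w$ exposes $\pi$, and so does $w+1$. This proves (i).

For (ii), let $\zeta$ be the odd function with $\zeta(t)=4\operatorname{dist}(t,\{0,2^{-3},2^{-4},\dots\})$ on $[0,1/8]$. Let $\pi$ be the even periodic function with
$$\pi(x)=\begin{cases}4x&0\le x\le1/8,\\ \frac12+\zeta(x-\frac14)&1/8\le x\le3/8,\\ 4x-1&3/8\le x\le1/2.\end{cases}$$
It is 4-Lipschitz and satisfies $\pi(x)+\pi(1/2-x)=1$.

Let $x+y+z\equiv1/2$. If all three values of $\pi$ are at least $1/3$, their sum is at least 1. Otherwise, say $\pi(x)<1/3$. Since $|\zeta|\le1/8$, we may take $|x|<1/8$, so that $\pi(x)=4|x|$. Then
$$\pi(y)+\pi(z)=1+\pi(y)-\pi(x+y)\ge1-\pi(x).$$
Hence $\pi$ is minimal valid. It satisfies the assumptions above with $\alpha=\beta=4$, and it has infinitely many pieces. □

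## 4 Concluding remarks

Theorem 2 concerns some minimizer and cannot hold for all of them: for constant $w$, every measurable minimal valid function below $\psi$ is optimal. We have not shown that the piecewise linear minimizer can always be chosen extreme. The proof also gives no bound on its number of pieces. A computable bound, combined with the proof of Corollary 3, would give an exact algorithm for (2) with rational data.

Part of the argument survives for more general weights. In the pure integer model, if $w$ has bounded variation, Lemma 6 is unchanged and the solutions with $n\le2$ are $\nu$-null. Inequality (6) becomes $\int u|\kappa|\le3t\operatorname{Var}(u)$. The conclusions of Lemmas 7 and 8 then hold on every interval on which $u$ is bounded away from zero. Finiteness of the number of pieces is more delicate, as it rests on the exact identity (10). We do not know whether Theorem 2 holds for real analytic weights.

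Finally, the proof uses the order of the real line throughout. We do not know whether an analogous statement holds for relaxations with several rows and weights that are constant on polyhedra.
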